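# Valid Error Bars for Posterior Sampling with an Arbitrary Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior sampling returns many reconstructions of one scan. Jalal et al. (2021) observed that their spread tracks the true error, even when a prior trained on brains is applied to knees. Bayesian reasoning does not explain this, because the prior is wrong. We show that, under Gaussian measurements, posterior samples yield valid error bars for every boundedly supported prior and every ground-truth image. From polylogarithmically many samples that fit the data, we obtain a confidence interval for each pixel and two-sided bounds on the total error. Formulas of this kind were known for convex estimators.

We also bound how often $K$ samples can agree on a badly wrong image. If the squared residual is at most $S$ times the noise level, the worst-case probability decays polynomially in $K$, with an exponent between $1/\min(S^2,2S)$ and $1/S$. At $S=1$ this is the exponent of a correct prior. Our bounds depend logarithmically on the radius of the support, and we show that some dependence on it is necessary.

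## 1 Introduction

Compressed sensing recovers an image from fewer measurements than it has pixels, and prior knowledge supplies what the measurements leave undetermined. Generative models are a strong source of such knowledge [2]. One can reconstruct by sampling from the model's posterior, and this is nearly optimal when the model is close to the true image distribution [3].

Jalal et al. [1] applied posterior sampling to MRI, far outside the training distribution. In one experiment they reconstruct a knee 48 times with a prior trained only on brains. The pixel-wise standard deviation of the reconstructions resembles the true error. Their robustness theorem does not address this observation. It guarantees accuracy when the prior puts enough mass near the true distribution, a hypothesis that the user cannot check on a given scan.

Do posterior samples from a wrong prior say anything reliable about their own error? Agreement among the samples is not enough, since a point mass always agrees with itself. A badly placed point mass is exposed by its residual. However, an underdetermined system has many wrong solutions that fit the data, and a rich prior might single out one of them. The samples would then agree, fit the data, and be wrong.

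In this paper we show that, under Gaussian measurements, this is rare for every prior of moderate dynamic range. Suppose a wrong image wins the posterior by a large margin. Alter the $M$ measurements so that its residual grows by a factor $1+t/M$. The altered instances fill $e^t$ times as much volume, and the same image still wins if its margin was large enough. Total probability is one, so large margins must be rare. A quantitative form of this argument gives explicit formulas for the error, including the error in the null space of the measurements.

### 1.1 Contributions

- We give a confidence interval for each pixel that is valid for every prior (Theorem 3.1). It corrects one sample by its back-projected residual, with a gain read off from the other samples. The same samples serve all pixels.
- We bound the total error above and below by statistics of pairs of samples (Theorem 3.2). When these statistics vary little across pairs, the two bounds nearly coincide.
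- We show that samples which agree and fit at the noise level are grossly wrong with probability about $1/K$ at most, up to a logarithmic factor and an arbitrarily small loss in the exponent (Theorem 3.3).
- We show that the exponent in $K$ is optimal within a factor of two, and exactly optimal as the residual approaches the noise level. We also show that all three theorems fail without a bound on the support (Theorem 3.4).

We assume nothing about the shape of the prior, its mass near the truth, or the ratio of pixels to measurements.

### 1.2 Related Work

Estimating error from residuals and degrees of freedom goes back to Stein [4] and to generalized cross-validation [5]. Correcting an estimate by its back-projected residual is the debiasing method [6, 7]. The closest results to ours are Bellec's estimate of the out-of-sample error [8] and the intervals of Bellec and Zhang [9]. Both treat convex penalties under Gaussian designs, with dimension at most proportional to the sample size. Tan and Bellec [10] estimate the error of the iterates of primal–dual algorithms.

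Our formulas are the counterparts of theirs for posterior samples, and for convex problems their error terms are smaller than ours. Their proofs rely on control of the derivatives of the estimator. A multimodal posterior offers no such control, and Theorem 3.4 shows that the formulas can then fail.

For mismatched posteriors, Barbier et al. [11] compute the limiting error with a Gaussian prior and a log-concave likelihood. Jia et al. [12] prove concentration for Gaussian mixture priors under an identifiability condition. Maurer [13] gives a high-probability bound for a Gibbs sample from any prior, but it involves the prior mass of the well-fitting hypotheses, which is generally not computable in practice. Siahkoohi and Alemohammad [14] study overconfidence in learned priors that cannot be detected.

Valid error bars can also be obtained by changing the procedure. One can hold out measurements [15], refit for each tested coordinate [16], or calibrate on images from the test distribution [17]. We ask what the ordinary posterior samples, computed from all the data, already reveal.

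Our main lemma is a finite-size relative of stochastic stability in spin glasses [18] and of Panchenko's invariance principle [19]. The idea of bounding a winner's margin by perturbing the instance also appears in smoothed analysis [20]. Our first lower bound is a random energy model [21].

## 2 System Model and Algorithm

### 2.1 Measurements and Posterior Sampling

We use the Gaussian model of [1]. The ground truth $x^*\in\mathbb R^N$ is fixed and arbitrary, and

$$y=Ax^*+w,\qquad A_{ij}\sim\mathcal N(0,1/M),\qquad w_i\sim\mathcal N(0,\sigma^2/M),$$

where $A\in\mathbb R^{M\times N}$ and all entries are independent. Thus $\|w\|\approx\sigma$. Given a prior $\nu$, the posterior is

$$\nu(dx\mid y)\propto \exp\!\big(-M\|y-Ax\|^2/2\sigma^2\big)\,\nu(dx).$$

We draw independent samples $\hat x_0,\hat x_1,\dots,\hat x_K$ from it. The reconstruction is $\hat x_0$, and the other samples are used to assess it.

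### 2.2 Error Bars from Samples

Let $r_k=(y-A\hat x_k)/\sigma$. For $k\ge1$ define

$$s=\|r_0\|^2,\qquad b_k=\langle r_0,r_k\rangle,\qquad m_k=1-s+b_k,\qquad d_k=\frac{\|\hat x_k-\hat x_0\|^2}{2\sigma^2}.$$

The number $m_k$ measures how much of the data the prior has been unable to absorb. Its posterior average is $1-\mathrm{df}/M$, where $\mathrm{df}$ is the divergence of $y\mapsto\mathbb E[Ax\mid y]$. By Cauchy–Schwarz,

$$|m_k-1|\le \sqrt s\,\|A(\hat x_k-\hat x_0)\|/\sigma. \tag{1}$$

We say the samples *fit at level $S$* if $\|r_k\|^2\le S$ for all $0\le k\le K$. Given a tolerance $\eta$, put $m_-=\min_k m_k-\eta$ and $m_+=\max_k m_k+\eta$.

Let $e$ be a fixed unit vector, such as a pixel or the template of a lesion, and let $z\ge1$. If the samples fit and $m_->0$, we report for $\langle e,x^*\rangle$ the interval

$$\Big\{\langle e,\hat x_0\rangle+\frac{\langle e,A^\top(y-A\hat x_0)\rangle+\xi}{m}\;:\; m\in[m_-,m_+],\ |\xi|\le (z+1)\,\sigma\sqrt{S/M}\Big\}. \tag{2}$$

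Otherwise we report the whole line.

## 3 Theoretical Results

**Background and Notation.** Probabilities are over $A$, $w$ and the samples. The letters $C$ and $c$ denote positive universal constants. Throughout, $S\ge1$, $0<\eta\le1/2$ and $K\ge2$.

In Theorems 3.1–3.3, $\nu$ is any probability measure supported within distance $D\sigma$ of $x^*$, where $D\ge2$. This holds, for example, when all pixel values lie in a bounded range. All proofs are in Appendix A.

**Pixel-wise error.** Our first result says that the interval (2) is valid.

**Theorem 3.1.** *Let $\log K\le\eta M$, let $e$ be a unit vector, and let $z\ge1$. Except with probability*

$$C\,\frac{S^2}{\eta^2}\,e^{-z^2/2}+C\,\frac S\eta\,\log(DSM)\,K^{-\eta/(16S)},$$

*either the samples do not fit at level $S$, or some $m\in[m_-,m_+]$ satisfies*

$$\big|\,m\,\langle e,x^*-\hat x_0\rangle-\langle e,A^\top(y-A\hat x_0)\rangle\,\big|\le (z+1)\,\sigma\sqrt{S/M}.$$

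For fixed $S$, $\eta$ and confidence level, it suffices to take $z$ constant and $K$ polylogarithmic in $DM$.

Suppose that $\eta\le1/4$ and that the samples agree on the measurements to within $\eta\sigma/\sqrt S$. By (1), the interval then locates the pixel to within $O(z\sigma\sqrt{S/M})$, plus an $O(\eta)$ fraction of the error of $\hat x_0$ at that pixel. The order $\sigma/\sqrt M$ cannot be improved even if all other pixels are known.

The correction term in (2) is needed. Let $\nu$ be a point mass at $x^*+\sigma M^{-1/3}e$. The pixel-wise standard deviation is zero, and $s$ is asymptotically indistinguishable from its value at the truth. The interval (2) still detects the error, because $M^{-1/3}\gg M^{-1/2}$.

**Total error.** Write $q=1+\|\hat x_0-x^*\|^2/\sigma^2$. Each pair $(\hat x_0,\hat x_k)$ gives an estimate $(s+d_kb_k)/m_k$ of $q$, and these estimates bracket the truth.

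**Theorem 3.2.** *Let $\log K\le\eta M$. Except with probability $C\frac S\eta\log(D)\,K^{-\eta/(16S)}$, either $s>S$, or there are indices $k,l\ge1$ with*

$$(m_k-\eta)\,q\le s+d_kb_k,\qquad (m_l+\eta)\,q\ge s+d_lb_l .$$

*If moreover $m_->0$, these inequalities give*

$$\min_k\frac{s+d_kb_k}{m_k+\eta}\;\le\; 1+\frac{\|\hat x_0-x^*\|^2}{\sigma^2}\;\le\;\max_k\frac{s+d_kb_k}{m_k-\eta}.$$

In particular, samples that fit at a constant level and have $m_-$ bounded away from zero satisfy

$$\|\hat x_0-x^*\|\lesssim\sigma+\max_k\|\hat x_k-\hat x_0\|.$$

This is the accuracy guarantee of [1], with the assumption on the prior replaced by a condition that can be observed.

**The frequency of confident errors.** Suppose that $x^*$ is drawn from $\nu$. By exchangeability, it is farther from $\hat x_0$ than all of $\hat x_1,\dots,\hat x_K$ with probability at most $1/(K+1)$. For gross errors, an arbitrary prior does nearly as well, provided that the residual is at the noise level.

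**Theorem 3.3.** *Let $M$ be even and $2\log K\le\eta^2M$. Consider the event that*

1. *$\|y-A\hat x_0\|^2\le S\sigma^2$;*
2. *$\|\hat x_k-\hat x_0\|\le\eta\sigma$ and $\|A(\hat x_k-\hat x_0)\|\le\eta\sigma$ for all $k$;*
3. *$\|\hat x_0-x^*\|\ge\sigma/\eta$.*

*Its probability is at most*

$$\frac{C\log D}{\eta}\;K^{-1/\min(S^2,\,2S)+C\eta}.$$

**Lower bounds.** Neither the polynomial dependence on $K$ nor the dependence on $D$ can be removed.

**Theorem 3.4.**

*(a) Let $S>1$, $L=\log\frac{(K+1)S}{S-1}$ and $M\ge6L^2$. For some $N$ there is a prior, supported at distance exactly $\sigma\sqrt{SM}$ from $x^*$, with the following property. With probability at least $c\,\frac{S-1}{S}K^{-1/S}$, all samples coincide and fit at level $S$.*

*(b) Let $M\ge1$, $\gamma\in(0,1)$ and $\Delta>0$. There is a finitely supported prior on $\mathbb R^{M+1}$ with the following property. With probability at least $1-\gamma$, all samples coincide, $\|A(\hat x_0-x^*)\|\le\gamma\sigma$, and the last pixel of $\hat x_0$ is wrong by at least $\Delta\sigma$.*

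In (a) we may take $M$ polylogarithmic in $K$, so that $\log D=K^{o(1)}$. Hence the exponent in Theorem 3.3 cannot exceed $1/S$. In (b) the residual is nearly equal to the true noise and $m_k=1$, yet the error is arbitrarily large.

**Remark on Fourier measurements.** The randomness of $A$ is essential. If $A$ is fixed and $Ah=0$, then $x^*$ and $x^*+h$ produce identical data, so no statistic can bound the error along $h$. Theorem 3.1 needs the least randomness, since its proof changes only the column $Ae$.

## 4 Limitations

Our results concern Gaussian measurements and do not cover the multi-coil operator of [1]. They assume exact posterior samples, which can be hard to compute [22]. An approximate sampler adds the total variation error of its $K+1$ samples to each failure probability.

The constants are not optimized, and the bounds are not numerically meaningful at $K=48$. The intervals hold for each pixel separately, and they are uninformative when $m_-\le0$.

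Two questions remain open. For $S>1$ we determine the exponent in Theorem 3.3 only within a factor $\min(S,2)$. We also prove that some dependence on $D$ is necessary, but not that it must be logarithmic.

## 5 Conclusions

Under Gaussian measurements, a wrong prior of bounded support may reconstruct badly, but it can rarely conceal that it has done so. The residuals of a few posterior samples, together with their distances from one another, give valid bounds on the error at each pixel and in total. This provides a guarantee for the practice of assessing out-of-distribution reconstructions by repeated sampling. It also identifies two statistics to report beside the standard deviation: the back-projected residual and the overlaps $b_k$.

## A Appendix: Theory

Let $G=\sqrt M\,[\,A\;\;w/\sigma\,]$. This is an $M\times(N+1)$ matrix of independent standard Gaussians, and we write $\varphi$ for its density. Identify an image $x$ with the vector $u=((x^*-x)/\sigma,\,1)$, so that $Gu=\sqrt M(y-Ax)/\sigma$. The posterior is

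$$\pi_G(du)=\frac{\ell_u(G)\,\nu(du)}{Z(G)},\qquad \ell_u(G)=e^{-\|Gu\|^2/2},$$

where $Z(G)$ is the normalizing constant.

From now on $u$ stands for $\hat x_0$, and $v_k$ for $\hat x_k$. Thus $q=\|u\|^2$ and $s=\|Gu\|^2/M$. For a general image $v$, put

$$b_v=\langle Gu,Gv\rangle/M,\qquad m_v=1-s+b_v,\qquad d_v=\|u-v\|^2/2 .$$

Our main lemma takes three inputs:

- a finite measurable partition $(U_j)$ of the support of $\nu$ into *cells*;
- a cutoff $S'>0$;
- for each $u$, an invertible linear map $T_u$ on the space of matrices, depending measurably on $u$ and possibly on an independent random variable $\Omega$.

Write $G'=T_uG$ and

$$\Lambda(v)=\log\frac{|\det T_u|\,\varphi(G')}{\varphi(G)}+\log\frac{\ell_u(G')}{\ell_u(G)}-\log\frac{\ell_v(G')}{\ell_v(G)} .$$

Call $v$ a *rival* of $u$ if it lies in the cell of $u$ and $\|G'v\|^2\le MS'$.

**Lemma A.1.** *Let $\mathcal B$ be an event and $\mathcal A$ a set of images, both determined by $(G,u)$. Suppose that on $\mathcal B\cap\{u\in U_j\}$ the image $u$ is its own rival for every $\Omega$, and that*

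$$\mathbb E_\Omega\big[\mathbf 1\{v\text{ is a rival}\}\,e^{-\Lambda(v)}\big]\le\begin{cases}a_j,& v\in\mathcal A,\\ a',& v\notin\mathcal A.\end{cases}$$

*Then $\Pr[\mathcal B\text{ and }v_1,\dots,v_K\in\mathcal A]\le\sum_j(a_j+a'/K)$.*

*Proof.* Fix $j$ and $\Omega$. Define

$$\tilde\ell_v(G')=\ell_v(G')\,\mathbf 1\{\|G'v\|^2\le MS'\},\qquad Z_j(G')=\int_{U_j}\tilde\ell_v(G')\,\nu(dv).$$

For $u\in U_j$, let $H=\int\mathbf 1\{v\text{ is a rival}\}e^{-\Lambda(v)}\,\pi_G(dv)$. By the definition of $\Lambda$,

$$H=\frac{Z_j(G')}{Z(G)}\cdot\frac{\varphi(G)\,\ell_u(G)}{|\det T_u|\,\varphi(G')\,\ell_u(G')}.$$

The pair $(G,u)$ has law $\varphi(G)\ell_u(G)Z(G)^{-1}\,dG\,\nu(du)$. On $\mathcal B$ we have $\ell_u(G')=\tilde\ell_u(G')$. For each fixed $u$, change variables from $G$ to $G'$. This gives

$$\mathbb E\Big[\frac{\mathbf 1_{\mathcal B}\mathbf 1_{u\in U_j}}{H}\Big]\le\int\varphi(G')\int_{U_j}\frac{\tilde\ell_u(G')}{Z_j(G')}\,\nu(du)\,dG'\le1 .$$

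The set where $\tilde\ell_u(G')>0=Z_j(G')$ is null and can be ignored. By Jensen's inequality, the same bound holds with $H$ replaced by $\bar H=\mathbb E_\Omega H$.

Let $\varepsilon=\pi_G(\mathcal A^c)$. On $\mathcal B\cap\{u\in U_j\}$ we have $\bar H\le a_j+a'\varepsilon$. Given $(G,u)$, the probability that all $v_k$ lie in $\mathcal A$ is $(1-\varepsilon)^K$, and

$$(1-\varepsilon)^K\le\frac{(1-\varepsilon)^K(a_j+a'\varepsilon)}{\bar H}\le\frac{a_j+a'/K}{\bar H}.$$

Take expectations and sum over $j$. ∎

**Lemma A.2.** *Let $T_uG=G+\tau\,(Gu)\,\zeta^\top$, where the scalar $\tau$ and the vector $\zeta$ may depend on $u$. Put $\alpha_v=\langle\zeta,v\rangle$ and $\rho=\langle Gu,G\zeta\rangle/M$. If $s\le S$ and $|\tau\alpha_u|\le1/2$, then*

$$\Lambda(v)\ge M\tau\big[\alpha_u(1-s)+\alpha_vb_v-\rho\big]-\tfrac12MS\tau^2\big(\|\zeta\|^2+3\alpha_u^2\big). \tag{3}$$

*Suppose also that $S'=(9/8)^2S$ and that $|\tau\alpha_v|\le1/8$ throughout the cell of $u$. Then $u$ is its own rival, and every rival satisfies $|b_v|\le\frac54S$.*

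*Proof.* The map multiplies each row of $G$ by $I+\tau u\zeta^\top$, so $\det T_u=(1+\tau\alpha_u)^M$. Also $G'v=Gv+\tau\alpha_vGu$. Expanding the squares gives

$$\frac{\Lambda(v)}M=\log(1+\tau\alpha_u)-\tau\rho-\frac{\tau^2s\|\zeta\|^2}2-\tau\alpha_us-\frac{\tau^2\alpha_u^2s}2+\tau\alpha_vb_v+\frac{\tau^2\alpha_v^2s}2 .$$

Drop the last term and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This proves (3).

For the second claim, $\|G'u\|\le\frac98\sqrt{MS}$. A rival satisfies $\|Gv\|\le\|G'v\|+\frac18\|Gu\|\le\frac54\sqrt{MS}$. ∎

In the next two proofs we set

$$t=\frac{\log K}{8S},\qquad \eta'=\frac{\eta}{5S},\qquad S'=(9/8)^2S .$$

Then $t/M\le\eta/(8S)\le1/16$. We also use that $|1-s|\le S$ whenever $s\le S$.

### A.1 Proof of Theorem 3.1

Take $\zeta=(e,0)$ and write $\delta_v=\alpha_v$ and $\delta=\delta_u$. Then

$$\sigma\delta=\langle e,x^*-\hat x_0\rangle,\qquad \sigma\rho=\langle e,A^\top(y-A\hat x_0)\rangle .$$

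Let

$$\mathcal A=\big\{v:\ \delta m_v-\rho>\eta|\delta|+(z+1)\sqrt{S/M}\big\}.$$

Let $\mathcal E_e$ be the event that the samples fit and all $v_k$ lie in $\mathcal A$.

Suppose that the samples fit and that neither $\mathcal E_e$ nor $\mathcal E_{-e}$ occurs. By the intermediate value theorem, some $m$ between $\min_k m_k$ and $\max_k m_k$ satisfies $|\delta m-\rho|\le\eta|\delta|+(z+1)\sqrt{S/M}$. Moving $m$ by at most $\eta$ gives the conclusion of the theorem. It therefore suffices to bound $\Pr[\mathcal E_e]$.

On $\mathcal E_e$ we have $|m_1|\le2S$. Hence $\mathcal E_e$ is contained in

$$\mathcal B=\big\{s\le S,\ \ \rho\le2S|\delta|-z\sqrt{S/M}\big\}.$$

*Cells and step size.* Let $h=1/(4\sqrt{SM})$, so that $\sqrt{S/M}=4Sh$. The cells are $U_0=\{|\delta_v|\le h\}$ and

$$U_{\pm j}=\{h(1+\eta')^{j-1}<\pm\delta_v\le h(1+\eta')^j\},\qquad j\ge1 .$$

Since $|\delta_v|\le D$, at most $C(S/\eta)\log(DSM)$ of them are nonempty. Put

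$$\bar\delta=\max(|\delta|,h),\qquad \tau=\min\Big\{\frac z{\sqrt{SM}},\ \frac t{M\bar\delta}\Big\}.$$

In the cell of $u$ we have $|\delta_v|\le2\bar\delta$, so $|\tau\delta_v|\le1/8$ and Lemma A.2 applies. We will use two consequences of the choice of $\tau$:

$$\tfrac32MS\tau^2\delta^2\le\tfrac14\eta M\tau\bar\delta,\qquad Q:=\tau z\sqrt{SM}-\tfrac12MS\tau^2\ge0 .$$

*Rivals in $\mathcal A$.* Every rival satisfies $|\delta_v-\delta|\,|b_v|\le\frac14\eta|\delta|+\frac52Sh$. For a rival in $\mathcal A$, the bracket in (3) is therefore at least

$$\tfrac34\eta|\delta|+\tfrac32Sh+z\sqrt{S/M}\ \ge\ \tfrac34\eta\bar\delta+z\sqrt{S/M}.$$

Hence $\Lambda(v)\ge\frac12\eta M\tau\bar\delta+Q$.

If $\tau=t/(M\bar\delta)$, this is at least $\eta t/2$. Otherwise $Q=z^2/2$, and the bound is at least $z^2/2+\frac{\eta}{8S}\,\bar\delta/h$. On $U_j$ we have $\bar\delta/h\ge\eta'(|j|-1)_+$. So we may take

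$$a_j=\exp\Big(-\frac{z^2}2-\frac{\eta\eta'}{8S}(|j|-1)_+\Big)+K^{-\eta/(16S)} .$$

The first terms sum to at most $CS^2\eta^{-2}e^{-z^2/2}$.

*Other rivals.* On $\mathcal B$, the bracket in (3) is at least

$$-S|\delta|-\tfrac52S\bar\delta-2S|\delta|+z\sqrt{S/M}\ \ge\ -\tfrac{11}2S\bar\delta+z\sqrt{S/M}.$$

Since $M\tau\bar\delta\le t$, we get $\Lambda(v)\ge-\frac{11}2St-\frac14\eta t+Q\ge-6St$. So we may take $a'=e^{6St}$, for which $a'/K=K^{-1/4}$.

Lemma A.1 now gives the stated bound. ∎

### A.2 Proof of Theorem 3.2

Use the cells $\{(1+\eta')^j\le\|v\|^2<(1+\eta')^{j+1}\}$. Since $1\le\|v\|^2\le1+D^2$, at most $C(S/\eta)\log D$ of them are nonempty.

Take $\zeta=u/q$ and $\tau=\pm t/M$. Then $\alpha_u=1$, $\|\zeta\|\le1$ and $\rho=s/q$. In the cell of $u$ we have $|\alpha_v|\le\sqrt{1+\eta'}\le6/5$, so Lemma A.2 applies on $\mathcal B=\{s\le S\}$. It gives

$$\Lambda(v)\ge\pm t\,\big[1-s+\alpha_vb_v-s/q\big]-2St^2/M, \tag{4}$$

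and $2St^2/M\le\eta t/4$.

By polarization, $\alpha_v=1-d_v/q+(\|v\|^2-q)/(2q)$. For a rival, the bracket in (4) therefore differs by at most $\frac54S\cdot\eta'/2=\eta/8$ from

$$F_v=m_v-\frac{s+d_vb_v}{q}.$$

Let $\mathcal A=\{v:\pm F_v>\eta\}$, with the same sign as $\tau$. Rivals in $\mathcal A$ have $\Lambda(v)\ge\eta t/2$. For any rival the bracket is at most $\frac72S$ in absolute value, so $\Lambda(v)\ge-4St$. By Lemma A.1,

$$\Pr\big[s\le S,\ \pm F_{v_k}>\eta\text{ for all }k\big]\le C\,\frac S\eta\log(D)\,\big(K^{-\eta/(16S)}+K^{-1/2}\big).$$

Outside these two events, either $s>S$, or some $k$ has $F_{v_k}\le\eta$ and some $l$ has $F_{v_l}\ge-\eta$. Multiplying by $q$ proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Use cells of ratio $1+\eta$ in $\|v\|^2$. Their number is $J\le C\eta^{-1}\log D$. Let $\alpha_v=\langle u,v\rangle/q$, so that $\alpha_v^2\le1+\eta$ in the cell of $u$. The event in the theorem implies that $\mathcal B$ occurs and that all $v_k$ lie in $\mathcal A$, where

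$$\mathcal B=\{s\le S,\ q\ge\eta^{-2}\},\qquad \mathcal A=\{v:\|v-u\|\le\eta,\ \|G(v-u)\|\le\eta\sqrt M\}.$$

On $\mathcal B$, every $v\in\mathcal A$ has $|\alpha_v-1|\le\eta^2$. We apply Lemma A.1 with two different maps.

*The exponent $1/(2S)$.* Use the map of Section A.2 with $t=\log K/(2S)$, $\tau=t/M\le\eta^2/(4S)$ and $S'=(1+\tau)^2S$. Then $u$ is its own rival. Every rival has $\|Gv\|\le(1+3\tau)\sqrt{MS}$, and (4) holds with the plus sign.

For $v\in\mathcal A$ we have $|b_v-s|\le\eta\sqrt S$, so $\Lambda(v)\ge t(1-C\eta S)$. For any rival, $\Lambda(v)\ge t(1-2S-C\eta S)$. Lemma A.1 gives the bound

$$J\big(e^{-t(1-C\eta S)}+e^{t(2S-1+C\eta S)}/K\big)\le2J\,K^{-1/(2S)+C\eta}.$$

*The exponent $1/S^2$.* Here we move the residual in a random direction orthogonal to itself. Since $M$ is even, there is an antisymmetric orthogonal $M\times M$ matrix. Let $\Omega$ be its conjugate by a Haar-random orthogonal matrix. Set

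$$t=\frac{\log K}{S^2},\qquad \beta=\sqrt{2t/M}\le\eta,\qquad T_uG=G+\beta\,\Omega\,(Gu)\,u^\top/q,\qquad S'=(1+\beta^2)S .$$

This map acts on $Gu$ by $I+\beta\Omega$ and fixes $Gv$ for $v\perp u$. Hence

$$\log\det T_u=\tfrac M2\log(1+\beta^2)\ge t-t^2/M .$$

We have $G'v=Gv+\beta\alpha_v\Omega Gu$, where $\Omega Gu\perp Gu$ and $\|\Omega Gu\|=\|Gu\|$. It follows that $u$ is its own rival, and that

$$-\Lambda(v)\le t\big[-1+t/M+s/q+s(1-\alpha_v^2)\big]-\beta\alpha_v\langle Gv,\Omega Gu\rangle .$$

The vector $\Omega Gu$ is uniform on the sphere of radius $\|Gu\|$ in $(Gu)^\perp$. A uniform unit vector $\xi\in\mathbb R^n$ satisfies $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/(2n)}$, as one sees by comparing moments with a Gaussian. Let $Ms_v^\perp$ be the squared norm of the component of $Gv$ orthogonal to $Gu$. Then

$$\frac1t\log\mathbb E_\Omega e^{-\Lambda(v)}\le-1+\frac tM+\frac sq+s(1-\alpha_v^2)+\frac M{M-1}\,\alpha_v^2\,s\,s_v^\perp. \tag{5}$$

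For $v\in\mathcal A$ we have $s_v^\perp\le\eta^2$, so the right side of (5) is at most $-1+C\eta S$.

If $v$ is a rival for some value of $\Omega$, then $\|Gv\|\le(\sqrt{1+\beta^2}+\beta|\alpha_v|)\sqrt{MS}$, and so $s_v^\perp\le S(1+C\eta)$. The hypothesis on $M$ gives $M/(M-1)\le1+C\eta$. The right side of (5) is then at most

$$-1+s\big(1+\alpha_v^2(S-1)\big)+C\eta S^2\ \le\ S^2-1+C\eta S^2,$$

after enlarging $C$. Lemma A.1 gives the bound

$$J\big(e^{-t(1-C\eta S)}+e^{t(S^2-1+C\eta S^2)}/K\big)\le2J\,K^{-1/S^2+C\eta}.$$

The smaller of the two bounds is the claim. ∎

### A.4 Proof of Theorem 3.4

By translating and scaling, assume that $x^*=0$ and $\sigma=1$. Write $g_0=\sqrt Mw$.

**(a)** Let $f_0=(2\pi SM)^{-M/2}$, and let $p$ be $f_0$ times the volume of the ball of radius $\sqrt{SM}$ in $\mathbb R^M$. Since $L>1$ we have $M\ge6$, and so $p\le(e/M)^{M/2}\le1/4$. Take $N=\lfloor1/(4p)\rfloor$, so that $1/8\le Np\le1/4$. Let $\nu$ be uniform on the $N$ coordinate vectors, each scaled to length $\sqrt{SM}$.

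Condition on $g_0$, and assume $\|g_0\|^2\le4M$, which has probability at least $3/4$. The normalized residuals $\xi_i=\sqrt M(y-Ax_i)$ of the atoms $x_i$ are then independent with law $\mathcal N(g_0,SM\,I)$. Their density is at most $f_0$ everywhere, and at least $e^{-9/2}f_0$ on $\{\|\xi\|^2\le SM\}$.

Using $(\lambda/SM)^{M/2-1}\le e^{(\lambda-SM)/(2S)}$ for $\lambda\ge SM$, we get

$$\mathbb E\sum_je^{-\|\xi_j\|^2/2}\,\mathbf 1\{\|\xi_j\|^2>SM\}\le\frac{Np}{2S}\int_{SM}^\infty e^{-\lambda/2}\Big(\frac\lambda{SM}\Big)^{M/2-1}d\lambda\le\frac{e^{-SM/2}}{4(S-1)} .$$

Let $\mathcal E_i$ be the event that

- $\|\xi_i\|^2\le SM-2L$;
- $\|\xi_j\|^2>SM$ for all $j\ne i$;
- $\sum_{j\ne i}e^{-\|\xi_j\|^2/2}\le e^{-SM/2}/(S-1)$.

The last two conditions are independent of $\xi_i$. By a union bound and Markov's inequality, they hold together with probability at least $1/2$. Since $M\ge6L^2$, the first condition has probability at least

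$$e^{-9/2}\,p\,\Big(1-\frac{2L}{SM}\Big)^{M/2}\ge c\,p\,e^{-L/S}\ge\frac c2\,p\,\frac{S-1}S\,K^{-1/S}.$$

The events $\mathcal E_i$ are disjoint and $Np\ge1/8$. So their union has probability at least a constant times $\frac{S-1}SK^{-1/S}$.

On $\mathcal E_i$, the total posterior weight of the other atoms, divided by that of $x_i$, is at most $e^{-L}/(S-1)\le1/(K+1)$. Thus all $K+1$ samples equal $x_i$ with probability at least $1/e$, and $x_i$ fits at level $S$.

**(b)** Write $\sqrt MA=[\,B\;\;g\,]$ with $B$ square, and put $\theta=-B^{-1}g$. The vector $\theta$ has a density. For an image $x=\lambda(p,1)$ with $p\in\mathbb R^M$, we have $\sqrt MAx=\lambda B(p-\theta)$.

Choose $C_0\ge1$ so that, with probability at least $1-\gamma/4$,

$$\|B\|,\ \|B^{-1}\|,\ \|g_0\|\le C_0\qquad\text{and}\qquad\theta\in\mathcal Q:=[-C_0,C_0]^M .$$

Work on this event. Put $a=\gamma/C_0$, $\ell=e^{-(C_0+1)^2/2}$ and $\varepsilon=\gamma/(8(K+1))$. The likelihood $e^{-\|g_0-\sqrt MAx\|^2/2}$ has two properties:

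- If $\lambda\|p-\theta\|\le a$, it is at least $\ell$. In this case also $\|Ax\|\le\gamma$.
- If $\lambda\|p-\theta\|\ge2C_0^2$, it is at most $\exp(-\lambda^2\|p-\theta\|^2/8C_0^2)$.

Fix a spacing $P\ge2C_0^2+1$ with

$$\sum_{n\in\mathbb Z^M\setminus\{0\}}e^{-(P\|n\|-1)^2/(8C_0^2)}\le\varepsilon\ell .$$

*Construction.* We build an unnormalized prior in layers, starting from $V_0=\emptyset$ and total weight $W_0=0$. Layer $j$ has a scale $\lambda_j$. It consists of the atoms $\lambda_j(p,1)$ with

$$p\in(P/\lambda_j)\mathbb Z^M\cap\mathcal Q,\qquad \operatorname{dist}(p,V_{j-1})\ge\lambda_j^{-1/2}.$$

Each atom has weight $\omega_j=\max\{1,W_{j-1}/(\varepsilon\ell)\}$. Let $W_j$ be the total weight of the first $j$ layers. Let $V_j$ be the union of $V_{j-1}$ and the closed balls of radius $a/\lambda_j$ around these points $p$.

Choose $\lambda_j\ge\max(\Delta,4C_0^4)$ so large that:

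1. the total weight of layer $j$, multiplied by $e^{-\lambda_j/(8C_0^2)}$, is at most $2^{-j}\varepsilon\ell$;
2. $\operatorname{vol}(\mathcal Q\setminus V_j)\le(1-\kappa)\operatorname{vol}(\mathcal Q\setminus V_{j-1})$, where $\kappa$ is the volume of a ball of radius $a$ divided by $2P^M$.

The first condition can be met because $\omega_j$ does not depend on $\lambda_j$ and the layer has $O(\lambda_j^M)$ atoms. For the second, note that $\mathcal Q\setminus V_{j-1}$ is Jordan measurable and that the new balls are disjoint. The fraction of it that they cover therefore tends to $2\kappa$ as $\lambda_j\to\infty$.

Since $\theta$ has a density, we can stop at a finite $J$ with $\Pr[\theta\in\mathcal Q\setminus V_J]\le\gamma/4$. Normalize the weights to obtain $\nu$.

*The posterior.* Suppose that $\theta$ lies in the ball of an atom $x$ of layer $j$. The weight of $x$ times its likelihood is at least $\omega_j\ell$. Each of the following contributes at most $\varepsilon\omega_j\ell$:

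- the earlier layers, by the choice of $\omega_j$;
- the rest of layer $j$, by the choice of $P$;
- the later layers, by condition 1, since their atoms satisfy $\lambda_i\|p-\theta\|\ge\lambda_i^{1/2}$ for $i>j$.

So $x$ has posterior mass at least $1-3\varepsilon$, and all samples equal $x$ with probability at least $1-\gamma/2$. Finally, $\|Ax\|\le\gamma$, and the last pixel of $x$ is $\lambda_j\ge\Delta$. The three failure probabilities sum to at most $\gamma$. ∎
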